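\documentclass[aps,pra,reprint,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath}
\usepackage[hidelinks]{hyperref}
\newcommand{\any}{{*}}

\begin{document}
\title{A short proof that symmetric observations need not have symmetric causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetry of observed data may be absent from every causal explanation of
those data. William \textit{et al.} showed this with a permutation-invariant
distribution of three bits that classical sources can produce in the triangle
network, but that identical sources and measurements cannot produce in any
theory respecting relativistic causality. We give an elementary proof of their
theorem, for the same distribution and the same class of theories. It uses no
linear program or computed certificate. Three inclusions between events show
that identical devices with two-body correlator $E_2=-1/3$ have bias
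$E_1\leq1/6$, whereas different classical devices exceed this value.
\end{abstract}

\maketitle

\section{Introduction}
When an experiment treats several parties alike, it is tempting to look only
for explanations that also treat them alike. If the parties have a common
source of randomness, nothing is lost by doing so, since they can use it to
shuffle their roles. In a network of independent sources this option is not
available, and the restriction may discard all valid explanations.

William, Remy, Bancal, Cai, Brunner, and Pozas-Kerstjens \cite{william2025}
proved that this happens already for three parties with binary outcomes, even
if the symmetric explanation may use systems more general than quantum ones.
They arrange copies of the hypothetical devices in a heptagon and find that a
linear program for its $128$ outcome probabilities is infeasible. They also
give an analytic certificate, obtained by expanding these probabilities in
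correlators and eliminating five unknowns with polynomial multipliers.

Here we prove the same theorem by an argument that can be followed by hand. It
revolves around one number, the probability that three consecutive parties in
a chain all output $1$. Closing the chain into a square forces this number to
be small, and closing it into a heptagon forces it to be large. For the
distribution of Ref.~\cite{william2025} the two requirements conflict.

\section{Distributions and their symmetric realizations}
In the triangle network, parties $A$, $B$, and $C$ output bits $a$, $b$, and
$c$. Independent sources $\alpha$, $\beta$, and $\gamma$ connect the pairs
$BC$, $CA$, and $AB$, respectively. A realization is \textit{symmetric} if all
sources prepare one state $\omega$ and all parties apply one measurement
$\{e^0,e^1\}$, so that
\begin{equation}
\begin{aligned}
P(abc)={}&e^a_{A_1A_2}\otimes e^b_{B_1B_2}\otimes e^c_{C_1C_2}\\
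&\left(\omega_{A_2B_1}\otimes\omega_{B_2C_1}\otimes\omega_{C_2A_1}\right).
\end{aligned}
\label{eq:model}
\end{equation}
The state and the effects may belong to any no-signaling generalized
probabilistic theory. Neither has to be invariant under exchange of its two
subsystems.

For a permutation-invariant distribution, let $E_1=\langle(-1)^a\rangle$ and
$E_2=\langle(-1)^{a+b}\rangle$. We will work with the equivalent parameters
\begin{equation}
\begin{aligned}
p&=P(a=1)=\tfrac12(1-E_1),\\
q&=P(a=b=1)=\tfrac14(1-2E_1+E_2).
\end{aligned}
\end{equation}
In particular, $E_2=-1/3$ means $q=p-1/3$.

The theorem of Ref.~\cite{william2025} is the following. \textit{There is a
distribution of three bits that (i) is invariant under all permutations of the
parties, (ii) has a classical realization in the triangle network, and (iii)
has no realization of the form \eqref{eq:model} in any no-signaling theory. It
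has $E_2=-1/3$ and $E_1=E_1^c\approx0.1753$.}

The distribution and its classical model are due to Gisin \textit{et al.}
\cite{gisin2020}, and our general tools also have precedents. Rewiring copies
of devices is the inflation technique \cite{wolfe2019,gisin2020}. Chains and
polygons of identical devices appear in
Refs.~\cite{bancal2021,girardin2023,william2025}, and we take the idea of
using a heptagon from the last of these. The outputs along such a chain form a
stationary one-dependent process. Computing probabilities of strings by
leaving a site unspecified and factorizing is standard in the study of these
processes \cite{aaronson1989}, where the extreme values of $q$ for given $p$
were investigated by Gandolfi, Keane, and de Valk \cite{gandolfi1989}. Our
contribution is the choice and combination of the three inequalities below.
The proof does not rely on any theorem from these works.

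\section{Proof via three inequalities}
\label{sec:proof}
We will show that every symmetric realization obeys
\begin{equation}
E_2=-\tfrac13\quad\Longrightarrow\quad E_1\leq\tfrac16,
\label{eq:main}
\end{equation}
or equivalently, that $q=p-1/3$ implies $p\geq5/12$. In
Appendix~\ref{app:model} we verify that the example satisfies (i) and (ii),
with $q=p-1/3$ and $p<5/12$. The theorem therefore follows from
Eq.~\eqref{eq:main}.

Suppose that a symmetric realization is given. For any $n\geq3$, connect $n$
copies of its source and measurement in a polygon, all oriented as in
Eq.~\eqref{eq:model}, and call the output distribution $P_n$. By no-signaling,
ignoring the outcome of a party amounts to discarding its two systems, which
cuts the polygon at that party. Since the sources are independent and the
devices identical, we have the two usual rules of polygon inflation:
\begin{itemize}
\item[(R1)] The distribution of $k<n$ consecutive outputs depends neither on
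their position nor on $n$.
\item[(R2)] Groups of parties with no source in common have independent
outputs.
\end{itemize}
These are the principles behind Eqs.~(4)--(7) of Ref.~\cite{william2025}, and
they are all that we use about the physical theory.

By (R1), we can write $[w]$ for the probability that consecutive parties
output the string $w$, in any polygon with more parties than $w$ has symbols.
The symbol $\any$ stands for an ignored output, so that (R2) gives
$[w\any w']=[w][w']$. Comparison with the triangle shows that $[1]=p$ and
$[11]=q$. We also set
\begin{equation}
\begin{gathered}
r=[111],\qquad u=r-[1111]=[0111]=[1110],\\
v=\max\{[111000],[000111]\}.
\end{gathered}
\end{equation}

\textit{The square.} A square has four adjacent pairs, two opposite pairs, and
four triples, all of the triples being consecutive. Inclusion--exclusion gives
\begin{equation*}
0\leq P_4(0000)=1-4p+4q+2p^2-4r+P_4(1111).
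\end{equation*}
Since $P_4(1111)\leq P_4(111\any)=r$, we obtain
\begin{equation}
3r\leq1-4p+4q+2p^2.
\label{eq:square}
\end{equation}

\textit{The heptagon.} The events $000011\any$ and $0000\any11$ are both
contained in $0000\any1\any$, which has probability $p\,[0000]$ by (R2). Their
intersection is $0000111$, which has probability at most $[000111]\leq v$.
Reading the second event around the heptagon from the sixth party, we find
that the two events have probabilities
\begin{align*}
[000011]&=[000\any11]-[000111]\geq q\,[000]-v,\\
[110000]&=[11\any000]-[111000]\geq q\,[000]-v.
\end{align*}
Their union thus has probability at least $2q\,[000]-3v$, and so
\begin{equation}
2q\,[000]\leq p\,[0000]+3v.
\label{eq:heptagon}
\end{equation}

\textit{The chain.} To bound $v$, observe that
\begin{align*}
r\,[00]&=[111\any00]\geq[111000]+[1111000],\\
u\,[00]&=[0111\any00]\geq[0111000].
\end{align*}
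The last terms of the two lines add up to $[111000]$, so
$(r+u)[00]\geq2\,[111000]$. The same argument with every string written
backwards bounds $[000111]$. Hence
\begin{equation}
2v\leq(r+u)[00].
\label{eq:chain}
\end{equation}

It remains to combine the three inequalities. Equations~\eqref{eq:heptagon}
and \eqref{eq:chain} give
\begin{equation}
4q\,[000]\leq2p\,[0000]+3(r+u)[00],
\label{eq:combined}
\end{equation}
and inclusion--exclusion along the chain gives
\begin{equation}
\begin{aligned}
{}[00]&=1-2p+q,\\
[000]&=1-3p+2q+p^2-r,\\
[0000]&=1-4p+3q+3p^2-2pq-r-u.
\end{aligned}
\label{eq:zeros}
\end{equation}
Now let $q=p-1/3$. These three expressions reduce to $p-2q$, $p^2-q-r$, and
$pq-r-u$, and Eq.~\eqref{eq:combined} becomes
\begin{equation}
2q(p^2-2q)\leq(p-2q)\,r+(2-5p)\,u.
\label{eq:lower}
\end{equation}
Meanwhile, Eq.~\eqref{eq:square} reads $r\leq(6p^2-1)/9$. As $r\geq0$, this
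forces $p\geq1/\sqrt6>2/5$, so the term with $u$ in Eq.~\eqref{eq:lower} can
be dropped. As $p-2q=[00]\geq0$, we can also replace $r$ by its upper bound.
The result is
\begin{equation}
\begin{aligned}
0&\leq\tfrac19(p-2q)(6p^2-1)-2q(p^2-2q)\\
&=\tfrac1{27}\left(-72p^3+138p^2-69p+10\right)\\
&=\tfrac1{27}\,(12p-5)\,\bigl(p+6q(1-p)\bigr).
\end{aligned}
\label{eq:factor}
\end{equation}
The last factor is positive. Therefore $p\geq5/12$, which proves
Eq.~\eqref{eq:main} and the theorem.

\section{A certificate that tolerates noise}
The condition $E_2=-1/3$ entered only at the end, so the argument also yields
a witness away from this line. Write the last two lines of
Eq.~\eqref{eq:zeros} as $Z_3-r$ and $Z_4-r-u$, where $Z_3$ and $Z_4$ are
polynomials in $p$ and $q$. Then Eq.~\eqref{eq:combined} is
\begin{equation*}
4qZ_3-2pZ_4\leq(3-8p+7q)\,r+(3-8p+3q)\,u.
\end{equation*}
If $3q\leq8p-3\leq7q$, we can again drop $u$ and bound $r$ by
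Eq.~\eqref{eq:square}. In this region every symmetric realization satisfies
\begin{equation}
\begin{aligned}
(3-8p+7q)(1-4p+4q+2p^2)&\\
{}+6pZ_4-12qZ_3&\geq0.
\end{aligned}
\label{eq:witness}
\end{equation}

On the line $q=p-1/3$ the region is $2/5\leq p\leq2/3$, and the left-hand side
of Eq.~\eqref{eq:witness} is three times the expression in
Eq.~\eqref{eq:factor}. The example has $2/5<p<5/12$, so it lies in the
interior of the region and violates the inequality strictly. By continuity, so
do all nearby permutation-invariant distributions. In particular, letting each
party of the classical model flip its output independently, with the same
sufficiently small probability, gives a continuous family of distributions
with properties (i)--(iii).

\section{Discussion}
The obstruction to a symmetric explanation is a conflict over the probability
of three consecutive ones. For the example, Eq.~\eqref{eq:square} demands
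$r<0.0023$, while Eq.~\eqref{eq:lower} demands $r>0.0074$. An asymmetric model
avoids the conflict because its devices must follow each other in the order
$A,B,C,A,\dots$, and so they close up into neither a square nor a heptagon.

We do not claim that the constant $1/6\approx0.1667$ is optimal. Beyond their
counterexample, William \textit{et al.} map out a region of excluded
distributions. On the line $E_2=-1/3$ their analytic certificate reaches
$E_1\approx0.1661$, and their largest linear program reaches $E_1=0.1580$. The
theorem does not depend on these refinements, and we have not rederived them.
It would be interesting to find the exact largest bias that rules (R1) and
(R2) allow on this line.

\appendix
\section{The classical model for the example}
\label{app:model}
We describe the model of Ref.~\cite{gisin2020} and check its properties
directly. Fix $0<z<1$ and put
\begin{equation*}
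N=z^2+2(1-z)^2,\quad y=\frac{z^2}{N},\quad h=\frac{(1-z)^2}{N}.
\end{equation*}
The sources $\alpha$ and $\gamma$ are bits, each equal to $1$ with probability
$z$. The source $\beta$ takes the values $1,2,3$ with probabilities $y,h,h$.
The outputs are
\begin{equation*}
b=\alpha\gamma,\qquad
(a,c)=\begin{cases}
(1-\gamma,\,1-\alpha)&\text{if }\beta=1,\\
(1,0)&\text{if }\beta=2,\\
(0,1)&\text{if }\beta=3.
\end{cases}
\end{equation*}
Each party uses only the two sources that it receives.

The three outputs are never all equal: if $\beta\neq1$ then $a\neq c$, and if
$\beta=1$ then $b=1$ exactly when $a=c=0$. The distribution is invariant under
$a\leftrightarrow c$ by construction. It is therefore invariant under all
permutations as soon as $P(110)=P(101)$ and $P(010)=P(100)$. The first
equality is $hz^2=y(1-z)^2$, which always holds. For the second,
\begin{align*}
P(010)-P(100)&=yz^2-h(1-z^2)-yz(1-z)\\
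&=f(z)/N,
\end{align*}
where $f(z)=3z^4-3z^3+2z-1$. We have
\begin{align*}
f(z)&=\tfrac45\left(z-\tfrac{13}{20}\right)<0&&\text{at }z^2=\tfrac25,\\
f(z)&=\tfrac34\left(z-\tfrac{23}{36}\right)>0&&\text{at }z^2=\tfrac5{12},
\end{align*}
because $160<13^2$ and $540>23^2$. We can thus choose $z$ to be a root of $f$
with $2/5<z^2<5/12$.

The resulting distribution is classical and permutation invariant, with
$p=P(b=1)=z^2$. Moreover, $0=P(000)+P(111)=1-3p+3q$, so $q=p-1/3$. These are
the properties required in Sec.~\ref{sec:proof}.

Finally, $f'\geq5/4$ on $[0,1]$, so the root is unique. The substitution
$x=1-z$ turns $f$ into $3x^4-9x^3+9x^2-5x+1$, the polynomial that defines the
example in Appendix~A of Ref.~\cite{william2025}. The distribution is the one
used there, with $z\approx0.6421$ and $E_1^c=1-2z^2\approx0.1753$.

\end{document}
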